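# Finding Farthest Neighbors and Optimal Transports in Growth-restricted Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded expansion rate makes it easy to find the points nearest to a query. It has not been known to help with exact questions about distant points, such as the diameter of a network. For these the standard method is still to compute all pairwise distances.

In this paper we show that growth restriction breaks this barrier. In every unweighted graph with constant expansion rate $c$, the diameter, all farthest neighbors and any quantile of the distances can be found exactly in time $O(n^{2-\delta})$, where $\delta=\delta(c)>0$. The result extends to weighted graphs with local edges, to graphs whose growth is restricted only at large scales, and to optimal transport with convex costs. Under the Orthogonal Vectors conjecture, bounded doubling dimension does not suffice: among graphs of bounded doubling dimension, the optimal exponent for the diameter is $2-\Theta(1/c)$.

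## 1. INTRODUCTION

Many basic questions about a network concern pairs of nodes that are far apart. One may ask for its diameter, its most central node, or the cheapest way to move a load from one set of nodes to another. The answers are short, yet the usual way to get them is to run a shortest path computation from every node.

Formally, we are given a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices, $m$ edges and positive edge lengths. We write $d$ for its shortest path metric, $\Delta$ for its diameter, and $B_p(r)=\{x\in V\mid d(p,x)\le r\}$. Logarithms are binary. We consider two problems.

(i) Selection: Given $S\subseteq V$ and a rank $k$, find for every vertex its $k$-th nearest element of $S$. The case $k=|S|$ gives farthest neighbors, and with $S=V$ also the diameter and the radius.

(ii) Transport: Given supplies and demands of equal total on $V$, and a nondecreasing convex function $f$, find a cheapest shipping plan when one unit sent from $x$ to $y$ costs $f(d(x,y))$. The case $f(t)=t^p$ gives the $p$-Wasserstein distance.

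Computing all distances takes about $mn$ time. For general sparse graphs this is believed to be essentially optimal, even if only the diameter is wanted [19]. Faster exact algorithms have mostly relied on combinatorial restrictions such as planarity. We use instead the restriction on ball sizes that Karger and Ruhl [16] introduced for nearest neighbor search.

**Definition 1 (Growth-restricted Graph)**
*Let $c\ge2$ and $\rho\ge1$. The graph $G$ is* $(\rho,c)$-growth-restricted *if for every vertex $p$:*

*(a) $|B_p(2r)|\le c\cdot\max(|B_p(r)|,\rho)$ for all $r>0$, and*

*(b) $|B_p(\ell)|\le c\rho$ whenever $p$ has an edge of length $\ell$.*

*If $\rho=1$, we say that $G$ has* expansion rate $c$. □

For $\rho=1$, condition (a) is that of [16]. A larger $\rho$ exempts small balls. Condition (b) says that edges are local. In an unweighted graph it follows from (a) with $r=1/2$.

An example is a grid of fixed dimension whose edge lengths are chosen arbitrarily between two positive constants. We may also replace each grid point by an arbitrary graph on $\rho$ vertices with diameter and edge lengths at most 1. Our bounds give a polynomial saving even for $\rho=n^{0.99}$.

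The *doubling constant* $\lambda$ is the number of balls of radius $r/2$ needed to cover any ball of radius $r$. It is bounded whenever the expansion rate is [15], and it has largely replaced the expansion rate in work on approximate search [17]. For our exact problems the two parameters behave very differently.

**Our results.** We solve the selection problem in $(\rho,c)$-growth-restricted graphs in time

$$O\!\left(mn\,(\rho/n)^{\delta}\log^2 n\right),\qquad \delta=\frac1{16c^2\log c}.$$

The algorithm is deterministic and allows real lengths. It needs neither $c$ nor $\rho$ as input, and its output is correct on every graph. Within the same time we can count the points in all balls of a given radius, or find any quantile of the $n^2$ distances.

For unweighted graphs with expansion rate $c$ and a fixed doubling constant, the time improves to $n^{2-\Omega(1/c)}$. We prove a matching lower bound of $n^{2-O(1/c)}$ under the Orthogonal Vectors conjecture. So in this class the expansion rate determines the complexity of the diameter, and the doubling condition alone gives no polynomial saving. Under the same conjecture, the *mean* distance needs essentially quadratic time at a constant expansion rate, although the *median* distance does not.

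We solve the transport problem exactly, for polynomially bounded integer data, in time $mn^{1+o(1)}(\rho/n)^\delta$. The tool is an almost linear time algorithm for costs that are minima of Monge matrices. It also gives time $mn^{1/2+o(1)}$ on all unweighted graphs, $n^{3/2+o(1)}$ on weighted planar graphs, and $n^{1+o(1)}$ on weighted trees. For general weighted graphs we prove a conditional quadratic lower bound.

**Applications.** Both settings that motivated [16] lead to graphs. In a communication network, farthest neighbors give worst-case delays, and convex transport costs balance load while discouraging long routes. In manifold learning, distances are measured in a neighborhood graph on the sample [21]. Such a graph satisfies Definition 1 when, above the neighborhood radius, its distances and ball sizes follow those of a compact manifold up to constant factors.

To our knowledge, no truly subquadratic diameter algorithm was known even for three-dimensional grids with arbitrary lengths in a fixed range $[1,W]$.

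**Related Work.** Karger and Ruhl [16] report the $k$ nearest points to a query in time $O(\log n+k)$, given access to distances. This saves nothing when $k$ is close to $n$.

The diameter can be found in subquadratic time in graphs of small treewidth [1], planar graphs [9], unweighted minor-free graphs [14], and unweighted graphs whose balls have bounded VC-dimension [10]. Like Chan et al. [10], we start by searching from the boundary vertices of a low-diameter decomposition. They then use the VC-dimension to treat the remaining vertices, whereas we use volume.

Discarding candidates by the triangle inequality is a standard heuristic. Dragan et al. [13] analyze it on doubling graphs. Their bounds involve further parameters, such as the number of vertices that are farthest from some other vertex, which on a torus is $n$. Bläsius et al. [7] combine pruning with separators for random geometric graphs.

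Our Shell Lemma is a form of the *annular decay* property of doubling measures, due to Colding and Minicozzi [12], Buckley [8] and Tessera [22]. We prove it here because the tight bound needs its dependence on $c$ and $\lambda$. Our diameter lower bound refines the reduction of Roditty and Vassilevska Williams [19]. The transport algorithm calls the minimum cost flow algorithm of Chen et al. [11]. Its repeated approximation of a residual problem is in the spirit of the boosting methods of Sherman [20] and Zuzic [24] for linear costs.

**Outline.** We first show that spheres in a growth-restricted graph contain few vertices. We then give the algorithms for selection and transport, prove the lower bounds, and close with open problems.

## 2. CONSEQUENCES OF RESTRICTED GROWTH

We assume $n>cρ$, since otherwise our bounds claim no saving. Call a number $w\le\Delta$ a *grain* of $G$ if no edge is longer than $w$, and $|B_p(2r)|\le c|B_p(r)|$ for all $p$ and all $r\ge w$. We will use Definition 1 only through the existence of a small grain.

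**Lemma 2**
*A $(\rho,c)$-growth-restricted graph has a grain $w$ with $w/\Delta\le4(\rho/n)^{1/\log c}$. An unweighted graph with expansion rate $c$ and doubling constant $\lambda$ has a grain with $w/\Delta\le2n^{-1/\log\lambda}$.*

**Proof:** Let $J\ge0$ be the largest integer with $c^{J+1}\rho<n$, and let $w=\Delta/2^J$. If some $p$ had $|B_p(w)|\le c\rho$, then $J$ applications of (a) would give $n=|B_p(\Delta)|\le c^{J+1}\rho$, which is false. So every ball of radius $w$ has more than $c\rho$ vertices, and by (a) and (b), $w$ is a grain. The bound on $w/\Delta$ follows from $c^{J+2}\rho\ge n$.

In the second case $w=1$ is a grain. The graph is covered by $\lambda^{\lfloor\log\Delta\rfloor+1}$ balls of radius less than 1, so $n\le(2\Delta)^{\log\lambda}$. □

The *shell* of radius $r$ and width $s$ around $p$ is

$$Q_p(r,s)=\{y\in V\mid\ |d(p,y)-r|\le s\}.$$

The growth condition at $p$ alone would allow half of all vertices to lie on one sphere around $p$. The condition at the vertices *near* that sphere rules this out.

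**Lemma 3 (Shell Lemma)**
*Let $w$ be a grain, let $K=\min(c^2,c\lambda^2)$, and let $\alpha=1/(8K)$. For all $p$, all $r\ge0$ and all $s\ge w$,*

$$|Q_p(r,s)|\le2n\,(s/\Delta)^\alpha .$$

**Proof:** Fix $p$ and $r$, and write $Q(s)=Q_p(r,s)$. Let $w\le s<\Delta/50$, and put $R=Q(50s)\setminus Q(s)$. We claim that $|Q(s)|\le K|R|$.

Suppose first that $r>7s$. For $y\in Q(s)$, follow a shortest path from $y$ to $p$, and let $y'$ be its first vertex with $d(p,y')<r-7s$. No edge is longer than $s$, so $d(p,y')\ge r-8s$ and $d(y,y')\le9s$. The distances from $p$ to $B_{y'}(6s)$ lie in $[r-14s,\,r-s)$. Hence $B_{y'}(6s)\subseteq R$. We now count in two ways.

- Let $Z$ be a maximal set of vertices $y'$ with pairwise distances above $12s$. The balls $B_z(6s)$, $z\in Z$, are disjoint, and the balls $B_z(24s)$ cover $Q(s)$. Thus $|Q(s)|\le c^2|R|$.
- Let $Z$ instead be maximal with pairwise distances above $3s$. The balls $B_z(12s)$ cover $Q(s)$, so $|Q(s)|\le c\sum_z|B_z(6s)|$. Any ball of radius $6s$ is covered by $\lambda^2$ balls of diameter at most $3s$, and so contains at most $\lambda^2$ elements of $Z$. The sum therefore counts each vertex at most $\lambda^2$ times, and $|Q(s)|\le c\lambda^2|R|$.

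Now suppose $r\le7s$, so that $Q(s)\subseteq B_p(8s)$. Some vertex is at distance at least $\Delta/2>25s$ from $p$. A shortest path to it contains a vertex $z$ with $25s<d(p,z)\le26s$. Then $B_z(17s)\subseteq R$ and $Q(s)\subseteq B_z(34s)$, so $|Q(s)|\le c|R|$. This proves the claim, that is,

$$|Q(50s)|\ge(1+1/K)\,|Q(s)|.$$

The lemma is trivial for $s\ge\Delta$. Otherwise let $j\ge0$ be maximal with $50^js<\Delta$. Applying the claim $j$ times gives $|Q(s)|\le n(1+1/K)^{-j}\le2n(1+1/K)^{-(j+1)}$. Finally, $1+1/K\ge e^{1/(2K)}\ge50^\alpha$ and $50^{j+1}\ge\Delta/s$. □

### 2.1 A simple filter

Thin shells matter because approximate distances decide everything outside a shell.

**Lemma 4 (Filter Lemma)**
*Let $(a_i)$ and $(\tilde a_i)$ be lists with $|a_i-\tilde a_i|\le\sigma$ for all $i$. Let $\tilde r$ be the $k$-th smallest $\tilde a_i$, and let $u$ be the number of indices with $\tilde a_i<\tilde r-2\sigma$. Then the $k$-th smallest $a_i$ equals the $(k-u)$-th smallest of those $a_i$ with $|\tilde a_i-\tilde r|\le2\sigma$.*

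**Proof:** Let $r$ be the $k$-th smallest $a_i$. Then $|r-\tilde r|\le\sigma$. So $\tilde a_i<\tilde r-2\sigma$ implies $a_i<r$, and $\tilde a_i>\tilde r+2\sigma$ implies $a_i>r$. We discard $u$ values strictly below $r$, and otherwise only values strictly above $r$. □

One shortest path computation from a vertex $z$ thus leaves a single shell of candidates for all vertices near $z$. But we still need exact distances to these candidates, and a shortest path to one of them may cross the whole graph. The next section computes these distances in batches.

## 3. SELECTION THROUGH PORTALS

### 3.1 Portals and clusters

We split the graph by the ball growing method of Awerbuch [5]. The two lemmas of this subsection hold for every connected graph.

**Lemma 5**
*Let $\ell$ be the largest edge length, let $0<\varepsilon\le1$, and put $\sigma=3\ell\log n/\varepsilon$. In time $O(m\log n)$ we can find a set $P$ of at most $\varepsilon n+1$* portals *and a partition of $V\setminus P$ into connected* clusters *with the following properties. No edge joins two different clusters, and each cluster $A$ has a portal $z_A$ with $A\subseteq B_{z_A}(\sigma)$.*

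**Proof:** Make one vertex a portal and delete it. While vertices remain, pick one, and let $A_i$ be the ball of radius $i\ell$ around it in the remaining graph. Take the smallest $i\ge0$ with $|A_{i+1}|\le(1+\varepsilon)|A_i|$. Make $A_i$ a cluster, make the vertices of $A_{i+1}\setminus A_i$ portals, and delete $A_{i+1}$.

Each cluster $A$ creates at most $\varepsilon|A|$ portals, and these include all its neighbors in the remaining graph. Since $(1+\varepsilon)^i\le n$, we have $i\le\log n/\varepsilon$. As $G$ is connected, every cluster is adjacent to a portal, which we take as $z_A$. It is within $(2i+1)\ell\le\sigma$ of the whole cluster. Dijkstra's algorithm finds $A_{i+1}$ by scanning only edges at vertices that are then deleted, which gives the time bound. □

Let $\mathrm{vol}(A)$ be the sum of the degrees in $A$.

**Lemma 6 (Batch Lemma)**
*Suppose the distances from all portals to a vertex $y$ are known. For any cluster $A$, we can compute $d(x,y)$ for all $x\in A$ in time $O(\mathrm{vol}(A)\log n)$.*

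**Proof:** A shortest path from $y$ to $x\in A$ either stays in $A$, or its last vertex outside $A$ is a portal. Label each $v\in A$ with the minimum of $d(y,z)+\mathrm{length}(zv)$ over its edges to portals $z$. If $y\in A$, label $y$ with 0. Now run Dijkstra's algorithm inside $A$ from these labels. □

### 3.2 The SELECT-operation

```
SELECT(S, k)     (finds for every vertex its k-th nearest element of S)
  let ℓ = largest edge length
  let e = largest distance from one arbitrary vertex
  let ε = min(1, √(ℓ/(2e)))
  compute portals, clusters and σ by Lemma 5
  for each portal z do
     compute all distances from z, and sort S by them
     output the k-th element for z, and let r_z = its distance
  for each cluster A do
     let z = z_A
     let u = number of y in S with d(z,y) < r_z − 2σ
     let Y = S ∩ Q_z(r_z, 2σ)
     for each y in Y, compute d(x,y) for all x in A by Lemma 6
     for each x in A, output its (k−u)-th nearest element of Y
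```

For $x\in A$ we have $|d(x,y)-d(z_A,y)|\le\sigma$. By the Filter Lemma, the output is correct on every graph.

### 3.3 Running time analysis

**Theorem 7**
*On a $(\rho,c)$-growth-restricted graph,* SELECT *runs in time $O(mn(\rho/n)^\delta\log^2n)$, where $\delta=1/(16c^2\log c)$. On an unweighted graph with expansion rate $c$ and doubling constant $\lambda$, it runs in time $O(\lambda n^{2-\delta'}\log^2n)$, where $\delta'=1/(16c\lambda^2\log\lambda)$.*

**Proof:** Let $w$ be the grain from Lemma 2, and put $\gamma=(w/\Delta)^{\alpha/2}$. We have $\ell\le w\le\Delta\le2e\le2\Delta$. Hence

$$\varepsilon\le\sqrt{w/\Delta}\le\gamma,\qquad \sigma=3\sqrt{2e\ell}\,\log n\le5\sqrt{w\Delta}\,\log n.$$

Also $\gamma n\ge1$, because $\Delta\le nw$. Lemma 5, and the Shell Lemma with $s=10\sqrt{w\Delta}\log n\ge w$, now give

$$|P|=O(\gamma n),\qquad |Q_z(r,2\sigma)|=O(\gamma n\log n)\quad\text{for all }z,r. \tag{1}$$

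The loop over the portals takes time $O(|P|\,m\log n)$. For a cluster $A$, we locate $u$ and $Y$ by binary search in the sorted list of $z_A$. The remaining work on $A$ is $O(|Y|\,\mathrm{vol}(A)\log n)$. The volumes add up to at most $2m$, so the total time is $O(\gamma mn\log^2n)$.

By Lemma 2 and $\alpha\ge1/(8c^2)$, we have $\gamma=O((\rho/n)^\delta)$. In the unweighted case we use $\alpha\ge1/(8c\lambda^2)$ to get $\gamma=O(n^{-\delta'})$. There $m\le\lambda n$, since a ball of radius 1 has at most $\lambda$ vertices. □

### 3.4 Range counting and quantiles

**Theorem 8**
*Within the time bounds of Theorem 7 we can compute $|B_x(r)\cap S|$ for a given $r$ and all $x$. We can also find the $k$-th smallest of the $n^2$ distances, for any given $k$.*

**Proof:** Compute the portals, the clusters and the distances from all portals as before. For counting, let $x\in A$. Elements $y$ with $d(z_A,y)<r-\sigma$ are in $B_x(r)$, and those with $d(z_A,y)>r+\sigma$ are not. We treat the rest with the Batch Lemma.

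For quantiles, estimate $d(x,y)$ by $d(z_A,y)$ when $x\in A$, and by its true value when $x$ is a portal. These estimates form a list of $|P|n$ values with multiplicities, so we can sort them and find the $k$-th smallest, $\tilde r$. By the Filter Lemma, we need further exact distances only for the pairs in the sets $A\times Q_{z_A}(\tilde r,2\sigma)$. The Batch Lemma supplies them. In both cases (1) bounds the work as in Theorem 7. □

## 4. OPTIMAL TRANSPORT

For transport we do not know in advance at which distance a vertex will find its partners, so there is no shell to filter by. We use the portals to compress the cost matrix instead.

### 4.1 Monge descriptions

A matrix $M$ is *Monge* if $M(i,j)+M(i',j')\le M(i,j')+M(i',j)$ whenever $i\le i'$ and $j\le j'$. Subtracting a constant from a row or a column preserves this property. All row and column minima of a Monge matrix can be found in time linear in the number of rows and columns [2].

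**Definition 9**
*A* Monge description *of a finite-valued cost matrix $C$, with rows $X$ and columns $Y$, has two parts:*

- *a list of* blocks*, each a Monge matrix on an ordered subset of $X$ and an ordered subset of $Y$, whose entries can be evaluated in constant time;*
- *an acyclic network with arc costs, in which the elements of $X$ are sources and those of $Y$ are sinks.*

*Each $C(x,y)$ must be the minimum of the block entries for $(x,y)$ and the costs of the paths from $x$ to $y$. The* size *of the description is the total number of rows and columns of the blocks, plus the number of nodes and arcs.* □

A block may have quadratically many entries. The next lemma replaces it by a small network, at the price of a factor 2 in each entry.

**Lemma 10 (Rounding Lemma)**
*Let $M$ be a Monge matrix with $t$ rows and columns in total, whose entries are integers in $[0,2^b)$, where $b\ge1$. With $O(tb\log t)$ operations we can build an acyclic network with integer costs in which the cheapest path from row $i$ to column $j$ costs between $M(i,j)/2$ and $M(i,j)$.*

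**Proof:** Let $m_j$ be the minimum of column $j$, and let $M'(i,j)=M(i,j)-m_j$. Then $M'$ is Monge and nonnegative, and has a zero in every column. We claim that for $j_1<j<j_2$,

$$M'(i,j)\le\max\big(M'(i,j_1),\,M'(i,j_2)\big).$$

Choose $i_0$ with $M'(i_0,j)=0$. If $i\le i_0$, the Monge inequality for columns $j,j_2$ gives $M'(i,j)\le M'(i,j_2)$. If $i>i_0$, the one for columns $j_1,j$ gives $M'(i,j)\le M'(i,j_1)$. This proves the claim.

So each set $I_{i,a}=\{j\mid M'(i,j)<2^a\}$, for $0\le a\le b$, is an interval. If it is nonempty, it contains the position of the row minimum, and binary search finds its ends.

Build a balanced binary tree over the columns, with free arcs directed toward the leaves. Join leaf $j$ to column $j$ at cost $m_j$. Each $I_{i,a}$ is the set of leaves of $O(\log t)$ subtrees. Join row $i$ to the roots of these subtrees at cost $\lfloor2^{a-1}\rfloor$.

The cheapest path from $i$ to leaf $j$ uses the smallest $a$ with $M'(i,j)<2^a$. Its cost lies between $M'(i,j)/2$ and $M'(i,j)$. Adding $m_j$ proves the lemma. □

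### 4.2 The TRANSPORT-operation

Let $\mu$ and $\nu$ be the supplies and demands. We maintain integer *prices* $\varphi,\psi$ for which every *slack*

$$s(x,y)=C(x,y)-\varphi(x)-\psi(y)$$

is nonnegative. We round the slacks rather than the costs. The rounding error then shrinks as the prices improve.

We use two published algorithms. Consider a network with $t$ arcs, integer capacities and demands at most $U$, and integer costs of absolute value at most $W$. A minimum cost flow can be found with high probability in time $t^{1+o(1)}\log U\log W$ [11]. If there is no negative cycle, shortest paths from one node can be found with high probability in time $O(t\log^8t\log W)$ [6].

#### 4.2.1 *The algorithm*

Start with $\varphi=\psi=0$, and repeat the following round.

1. Subtract $\varphi(x)+\psi(y)$ from each block entry $(x,y)$, implicitly, and apply the Rounding Lemma to each block. In the given network, subtract $\varphi(x)$ from the arcs leaving $x\in X$, and $\psi(y)$ from the arcs entering $y\in Y$. Let $\mathcal N$ be the union of these networks, which share only $X$ and $Y$.
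2. Give every arc a capacity exceeding the total supply, and compute a minimum cost flow in $\mathcal N$ with supplies $\mu$ and demands $\nu$.
3. If its cost is 0, decompose it into shipments, output them and stop.
4. Otherwise add a root with free arcs to all nodes of the residual network, and compute the distances $\pi$ from it. Replace $\varphi(x)$ by $\varphi(x)-\pi(x)$, and $\psi(y)$ by $\psi(y)+\pi(y)$.

#### 4.2.2 *The analysis*

**Theorem 11**
*Suppose $C$ has a Monge description of size $L$, and all entries, arc costs, supplies and demands are nonnegative integers bounded by $L^{O(1)}$. Then* TRANSPORT *finds an optimal plan in time $L^{1+o(1)}$ with high probability.*

**Proof:** After the subtraction in step 1, each block entry for $(x,y)$ is at least $s(x,y)\ge0$, so the Rounding Lemma applies. Each path from $x$ to $y$ in the given network also costs at least $s(x,y)$, and some entry or path attains this value. Therefore the distance $\hat s(x,y)$ in $\mathcal N$ satisfies

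$$s(x,y)/2\le\hat s(x,y)\le s(x,y). \tag{2}$$

Let $\mathrm{OPT}$ be the optimal cost, and define the *gap*

$$g=\mathrm{OPT}-\sum_x\mu(x)\varphi(x)-\sum_y\nu(y)\psi(y).$$

This is the optimal transport cost for the matrix $s$, so it is a nonnegative integer. By (2), the flow in step 2 costs at least $g/2$.

Since that flow is optimal, its residual network has no negative cycle. Since $\mathcal N$ is acyclic, no arc is saturated. Thus $\pi(v)-\pi(u)$ is at most the cost of any arc $(u,v)$, with equality if the arc carries flow.

Summing along paths gives $\pi(y)-\pi(x)\le\hat s(x,y)\le s(x,y)$, so the new slacks are nonnegative. Summing over the flow shows that its cost is $\sum_y\nu(y)\pi(y)-\sum_x\mu(x)\pi(x)$, which is exactly the decrease of $g$. Each round therefore at least halves the gap. After $O(\log L)$ rounds the gap is 0, and by (2) so is the cost of the flow.

A flow of cost 0 ships only between pairs with $\hat s=0$, and hence $s=0$. The resulting plan has total slack 0, so it is optimal. To extract it, visit the nodes in topological order, keeping at each node a balanced tree of (source, amount) pairs. Join the incoming trees, and split the result among the outgoing arcs. Each arc takes logarithmic time and creates at most one new pair.

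In one round the magnitudes of the numbers grow by a factor of at most $L^{O(1)}$, so they always have $O(\log^2L)$ bits. Hence $\mathcal N$ has $O(L\log^3L)$ arcs, and each round takes time $L^{1+o(1)}$. □

### 4.3 Application to graphs

Assume that edge lengths, supplies and demands are integers bounded by $n^{O(1)}$. Let $f$ be a nondecreasing convex function on the nonnegative integers, computable in constant time, with integer values $0\le f(t)\le(n+t)^{O(1)}$.

**Theorem 12**
*With high probability, the transport problem can be solved exactly in time*

*(a) $mn^{1+o(1)}(\rho/n)^\delta$ on $(\rho,c)$-growth-restricted graphs, with $\delta$ as in Theorem 7;*

*(b) $mn^{1/2+o(1)}$ on all unweighted graphs;*

*(c) $n^{3/2+o(1)}$ on planar graphs, and $n^{1+o(1)}$ on trees.*

**Proof:** We build Monge descriptions in which $X$ and $Y$ are copies of $V$, and apply Theorem 11.

Any vertex $z$ defines a block with entries $f(d(x,z)+d(z,y))$. Order its rows by increasing, and its columns by decreasing, distance from $z$. The block is Monge, because convexity gives $f(a+b)+f(a'+b')\le f(a+b')+f(a'+b)$ for $a\le a'$ and $b\ge b'$. Its entries are at least $f(d(x,y))$, with equality if a shortest path passes through $z$.

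(a) Compute portals and clusters as in SELECT, and take the blocks of all portals. A shortest path that avoids the portals lies in one cluster. So for each cluster $A$ and all $x,y\in A$ we add an arc of cost $f(d_A(x,y))$, where $d_A$ is the distance inside $A$. As $A\subseteq Q_{z_A}(0,\sigma)$, inequality (1) gives $|A|=O(\gamma n\log n)$. The description has size $O(\gamma n^2\log n)$ and is built in time $O(\gamma mn\log^2n)$.

(b) Use Lemma 5 with $\varepsilon=n^{-1/2}$, and take the blocks of the $O(\sqrt n)$ portals. Vertices in the same cluster are within distance $2\sigma=O(\sqrt n\log n)$. To cover these pairs, create nodes $(v,t)$ for $v\in V$ and integers $0\le t\le2\sigma$. Add free arcs from $(u,t)$ to $(v,t+1)$ for adjacent $u,v$, and from row $x$ to $(x,0)$. Add an arc of cost $f(t)$ from $(y,t)$ to column $y$. The size and the construction time are $O(m\sqrt n\log n)$.

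(c) Decompose the graph recursively into connected pieces by balanced separators. A planar piece $H$ has a separator of size $O(\sqrt{|H|})$ [18], and a tree has one of size 1. For each separator vertex of $H$, take its block on the vertices of $H$, using distances inside $H$. Every shortest path lies in some piece whose separator it meets. The total size is $O(n^{3/2})$ for planar graphs and $O(n\log n)$ for trees, and the construction takes a logarithmic factor longer. □

## 5. LOWER BOUNDS

In the Orthogonal Vectors (OV) problem we are given two lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^h$, and ask whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. The *OV conjecture* states that this cannot be decided in time $N^{2-\eta}h^{O(1)}$ for any $\eta>0$. It follows from the Strong Exponential Time Hypothesis [23]. By padding, we may assume that $N$ is a power of two and $3\le h\le N$.

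### 5.1 Floors and elevators

Let $T$ be an unweighted tree of maximum degree 3, in which $2N$ distinct vertices are identified with the vectors. We define an unweighted graph $G(T)$ with $h$ floors. For each $t\in T$ and each floor $j$, it has a *room* $(t,j)$ and an elevator *stop* $[t,j]$.

- The rooms on each floor are joined as in $T$.
- Each stop $[t,j]$ with $j<h$ is joined to $[t,j+1]$.
- Room $(t,j)$ and stop $[t,j]$ are joined by a *door*. This is a path of length 1 if $t$ is a vector whose $j$-th entry is 1, and of length 2 otherwise.

The vertices of this door have *position* $(t,j)$. For two vertices at positions $(t,j)$ and $(t',j')$, put $D=d_T(t,t')+|j-j'|$.

**Lemma 13**
*Any two vertices of $G(T)$ have distance between $D$ and $D+8$. For $a\in\mathcal A$ and $b\in\mathcal B$, the distance from $[a,1]$ to $[b,h]$ is at least $D+3$ if $a$ and $b$ are orthogonal, and is $D+2$ otherwise.*

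**Proof:** Every path needs at least $D$ edges outside doors. Any vertex is within distance 2 of its room, and two rooms are connected with one elevator ride by a path of length at most $D+4$. This proves the first statement.

A path from $[a,1]$ to $[b,h]$ uses a door at $a$ and a door at $b$. Length $D+2$ requires that both have length 1 and that no other door is used. The two doors are then on the same floor $j$, so $a_j=b_j=1$. Conversely, such a floor gives a path of length $D+2$. □

A *tail* is a path of length at most 6 attached to a stop. Its vertices share the position of that stop.

**Lemma 14**
*Suppose every ball of radius $r\ge1$ in $T$ has at most $\kappa r$ vertices. Attach at most one tail to each stop of $G(T)$. The resulting graph has expansion rate $O(\kappa)$, and its doubling constant is bounded in terms of that of $T$.*

**Proof:** Degrees are at most 4, each position holds between 2 and 9 vertices, and all distances lie between $D$ and $D+20$. Let $\Delta_T$ be the diameter of $T$, and let $v(r)=\min(r,\Delta_T)\cdot\min(r,h)$.

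A ball of radius $r\ge1$ has $O(\kappa\,v(r))$ vertices. It also has $\Omega(v(r))$ vertices. This is trivial for $r<40$. For $r\ge40$, the ball contains all positions within $r/4$ of its center in both coordinates, and a ball of radius $r/4$ in $T$ has at least $\min(r/4,\Delta_T/2)$ vertices. Since $v(2r)\le4v(r)$, the expansion is $O(\kappa)$ for $r\ge1$. For $r<1$ it is at most 5.

A ball of radius $r\ge80$ is covered by boundedly many sets whose positions form a product of two balls of radius $r/16$. Each such set has diameter at most $r/4+20\le r/2$. Smaller balls have boundedly many vertices. □

### 5.2 The diameter

**Theorem 15**
*Assume the OV conjecture. There are absolute constants $c_0$ and $\lambda_0$ such that, for every $c\ge c_0$, the diameter of unweighted graphs with expansion rate $c$ and doubling constant at most $\lambda_0$ cannot be computed in time $O(n^{2-c_0/c})$.*

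**Proof:** Fix an integer $q\ge2$, and let $\beta=2^{1+1/q}$. Take a complete binary tree with $2N$ leaves, with $\mathcal A$ on the left half of the leaves and $\mathcal B$ on the right half. Number its edge levels $1,2,\dots$ from the leaves upward. Replace each edge of level $i$ by a path of length $\lceil\beta^i\rceil$, which we call a *link*. The result is our tree $T$.

*Size.* Since $1-2/\beta\ge1/(2q)$, a subtree with links of levels $1,\dots,j$ has at most

$$1+\sum_{i\le j}2^{j-i+1}\cdot2\beta^i\le1+8q\beta^j$$

vertices. Its diameter is at most $8\beta^j$. In particular, $|T|=O(qN^{1+1/q})$.

*Growth.* Consider a ball of radius $r\ge1$ in $T$, and let $j\ge0$ be maximal with $\beta^j\le2r$. Call the links of level above $j$ *long*. The ball cannot contain both ends of a long link. So it meets at most three long links, and at most one of the pieces left by removing them. That piece is a single vertex or a subtree with at most $j$ levels. Hence the ball has $O(qr)$ vertices.

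The top five levels of the piece consist of $O(1)$ links of length at most $4r$. Below them hang at most 32 subtrees, each of diameter at most $8\beta^{j-5}\le r/2$. So the doubling constant of $T$ is bounded independently of $q$.

*Reduction.* In $G(T)$, attach tails of length 6 to all stops $[a,1]$ with $a\in\mathcal A$ and all stops $[b,h]$ with $b\in\mathcal B$. By Lemma 14, this graph has expansion rate $c_1q$ and doubling constant at most $\lambda_0$, for absolute constants $c_1$ and $\lambda_0$.

Let $R=\Delta_T+h-1$. Since $d_T(a,b)=\Delta_T$, the tips of the tails of $a$ and $b$ have distance at least $R+15$ if the vectors are orthogonal, and exactly $R+14$ otherwise. A pair with at most one tail vertex has distance at most $R+8+6$. Two vertices in tails on the same floor have distance at most $\Delta_T+16\le R+14$. So the diameter exceeds $R+14$ exactly when there is an orthogonal pair.

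The graph has $n=O(qhN^{1+1/q})$ vertices. An $O(n^{2-2/q})$ algorithm would therefore solve OV in time $N^{2-2/q^2}h^{O(1)}$. To finish, take $c_0=4c_1$ and $q=\lfloor c/c_1\rfloor$, so that $2/q\le c_0/c$. □

For every fixed bound $\lambda\ge\lambda_0$ on the doubling constant, Theorems 7 and 15 together give the exponent $2-\Theta(1/c)$.

### 5.3 The mean distance

**Theorem 16**
*Assume the OV conjecture. For some absolute constant $c$, the mean distance in unweighted graphs with expansion rate $c$ cannot be computed exactly in time $O(n^{2-\eta})$ for any $\eta>0$.*

**Proof:** Let $T$ be a path on the $2N$ vectors. For $i,j\in\{0,1\}$, obtain $G_{ij}$ from $G(T)$ by attaching tails of length 1 to the stops $[a,1]$ if $i=1$, and to the stops $[b,h]$ if $j=1$. These graphs have $O(Nh)$ vertices, and constant expansion rate by Lemma 14.

Let $W_{ij}$ be the sum of the distances over all unordered pairs in $G_{ij}$. Tails do not change other distances. So $W_{11}-W_{10}-W_{01}+W_{00}$ is the sum of the distances between tips on opposite sides. By Lemma 13, it equals $\sum_{a,b}(d_T(a,b)+h+3)$ exactly when no pair is orthogonal. The latter sum can be computed in linear time. □

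### 5.4 Long edges and general graphs

Condition (b) of Definition 1 cannot be dropped.

**Theorem 17**
*Assume the OV conjecture. The diameter of weighted graphs that satisfy condition (a) with $\rho=1$ and $c=3$ cannot be computed in time $O((mn)^{1-\eta})$ for any $\eta>0$.*

**Proof:** Take three paths with edges of length 4, on the vertex sets $\mathcal A$, $\mathcal B$ and $\{1,\dots,N\}$. Join each vector $v$ to each $j\le h$ by an edge of length $10N-v_j$. Then $m=O(Nh)$. The distance $d(a,b)$ is $20N-2$ if $a$ and $b$ are not orthogonal, and larger if they are. All other distances are at most $14N$. So the diameter decides the instance.

If $2r<10N-1$, then $B_p(2r)$ lies in one path, and has at most $2|B_p(r)|+1$ vertices. Otherwise $B_p(r)$ contains a whole path, which is a third of the graph. □

Finally, Theorem 12(a) is unlikely to extend to all weighted graphs. The *$k$-Cycle hypothesis* [4] states that for every $\eta>0$ there is a $k$ such that directed $k$-cycles cannot be detected in time $O(m^{2-\eta})$.

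**Theorem 18**
*Assume the $k$-Cycle hypothesis. Transport with $f(t)=t^2$ on graphs with polynomially bounded integer lengths cannot be solved in time $O(m^{2-\eta})$ for any $\eta>0$.*

**Proof:** By color-coding [3], we may assume that the digraph has $k$ cyclically ordered layers, with arcs only from each layer to the next. Number the vertices of one layer $1,\dots,N$. Split vertex $i$ into $x_i$, which keeps the outgoing arcs, and $y_i$, which keeps the incoming ones.

Turn all arcs into edges of length 1, and add edges $x_iy_i$ of length $k+1$. For connectivity, join a new vertex to all others by edges of length $k$. Then $d(x_i,y_i)=k$ if $i$ lies on a $k$-cycle, and $d(x_i,y_i)=k+1$ otherwise.

Let $M=2N(N+1)(k+1)$. Attach to $x_i$ a leaf with one unit of supply, by an edge of length $iM$. Attach to $y_j$ a leaf with one unit of demand, by an edge of length $(N+1-j)M$. A matching $\tau$ other than the identity costs at least

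$$M^2\sum_i\big(N+1+i-\tau(i)\big)^2\ge M^2N(N+1)^2+2M^2.$$

The identity costs at most $N(M(N+1)+k+1)^2$, which is less. So the identity is optimal, and its cost equals this last expression exactly when there is no $k$-cycle. □

## 6. CONCLUSION

The condition that makes nearest neighbors easy to find also gives a polynomial saving for exact questions about the most distant pairs. For the diameter, the expansion rate controls this saving and the doubling dimension does not.

Our exponents are small, and they are tight only when the doubling constant is bounded. For arbitrary unweighted graphs with expansion rate $c$, the best saving in the exponent lies between $\Omega(1/(c^2\log c))$ and, conditionally, $O(1/c)$. We have not closed this gap, and we have no matching lower bound for transport on growth-restricted graphs.

The Batch Lemma treats all vertices of a cluster together. It would be interesting to answer individual queries, each with its own rank, in sublinear time after subquadratic preprocessing when $\rho$ is large. Directed graphs are another open case, since there the distances from one vertex need not approximate those from its neighbor.
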